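# Bin Packing Lower Bounds from Repeated Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several fast lower bounds for the Bin Packing problem round the item volumes once, by a dual feasible function of Fekete and Schepers. We ask what can be gained by rounding the rounded instance again. We prove that, on any finite set of volumes, every maximal dual feasible function with rational values is exactly a composition of these roundings. Hence repeated rounding attains the Gilmore–Gomory cutting stock bound on every instance. For integer data with bin capacity $V$ and fixed $\gamma>0$, $O(\log V)$ roundings come within a factor $1-\gamma$ of this bound. In the worst case, $\Omega(\log V)$ are needed for any fixed ratio above $4/5$. Every fixed positive number of roundings has asymptotic worst-case ratio exactly $3/4$. The positive results prove that good compositions exist, but give no fast procedure for finding them.

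**Keywords:** Bin Packing, lower bounds, dual feasible functions, Chvátal–Gomory rounding

## 1 Introduction

In the *Bin Packing* (BP) problem, $n$ items with given volumes must be loaded into as few bins of capacity $V$ as possible. The problem is NP-hard and arises inside many other packing and routing problems, so simple lower bounds on its optimum have been widely studied.

A standard way to obtain such a bound is to modify the volumes so that every feasible bin stays feasible, and then to bound the modified instance. Fekete and Schepers [9] introduced the rounding functions $u^{(k)}$ for this purpose. Crainic, Perboli, Pezzuto, and Tadei [8] observed that a rounded instance has few volume classes and is therefore cheap to process further. Their bound $LB^{*(p)}_{DFFR}$ rounds once and then applies dominance criteria to the classes.

An even simpler way to process the classes is to round them again, with another $k$. The goal of this paper is to determine how strong a bound can be reached by doing nothing else.

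Each rounding discards information, and the family $u^{(k)}$ has only one integer parameter. Nevertheless, the family turns out to be complete. On any finite set of volumes, its compositions reproduce every maximal dual feasible function with rational values (Theorem 4). They therefore attain the Gilmore–Gomory cutting stock bound, which no dual feasible function can exceed (Theorem 6). It also follows that every nontrivial facet of an unbounded integer knapsack polytope can be derived by scaling and rounding one inequality repeatedly, without ever adding two inequalities (Theorem 7).

We then determine the order of the number of roundings required. For integer data, $O(\log V)$ roundings give any fixed ratio below $1$ (Theorem 9). This order is necessary for any fixed ratio above $4/5$ (Theorem 11). A fixed number of roundings has the same asymptotic worst case as a single one, namely $3/4$ (Theorem 12).

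Section 2 reviews earlier work. Section 3 defines the new bounds and proves completeness. Section 4 contains the worst-case analysis, and Section 5 gives a numerical example.

## 2 Known Lower Bounds for the BP Problem

We normalize the bin capacity to $1$, so that the volumes $v_i$ lie in $(0,1]$. For an integer $V\ge2$, an instance *has capacity $V$* if all its volumes are multiples of $1/V$. We write $OPT(I)$ for the optimum of an instance $I$ and set
$$S(I)=\sum_i v_i,\qquad L_1(I)=\lceil S(I)\rceil .$$
For a function $f$, $f(I)$ is the instance with volumes $f(v_i)$.

### 2.1 Bounds based on dual feasible functions

A function $f:[0,1]\to[0,1]$ is a *Dual Feasible Function* (DFF) if $\sum x_j\le1$ implies $\sum f(x_j)\le1$ for every finite list of volumes, repetitions allowed. In that case $L_1(f(I))\le OPT(I)$.

A DFF is *maximal* if no other DFF is pointwise at least as large. This holds exactly when
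$$f(x)+f(1-x)=1\qquad\text{for all }x\in[0,1] \tag{1}$$
(see [2, Theorem 2.1]). A maximal DFF is non-decreasing and fixes $0$, $1/2$, and $1$. A composition of maximal DFFs is a maximal DFF.

Fekete and Schepers [9] proved that the following functions are DFFs for all integers $k\ge1$ and all $\epsilon\in[0,1/2]$:
$$u^{(k)}(x)=\begin{cases}x&(k+1)x\in\mathbb Z\\[2pt] \dfrac{\lfloor (k+1)x\rfloor}{k}&\text{otherwise,}\end{cases}\qquad
U^{(\epsilon)}(x)=\begin{cases}1&x>1-\epsilon\\ x&\epsilon\le x\le1-\epsilon\\ 0&x<\epsilon.\end{cases}$$
Both satisfy (1). The bound $L^{*(p)}_{FS}$ is the largest value of $L_1(f(I))$ for $f=U^{(\epsilon)}$ and $f=u^{(k)}\circ U^{(\epsilon)}$, $2\le k\le p$. The asymptotic worst-case ratio of $L^{*(2)}_{FS}$ is $3/4$ [9]. Crainic et al. [8] combined these functions with the reductions of Martello and Toth [14]. They proved a ratio of at least $3/4$, with equality for $p=2$.

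Many other families of DFFs have since been proposed and compared [2, 7]. Köppe and Wang [13] found by computer search a large number of extreme DFFs, most of which belong to no known family. Composition is used in [9], and is a standard way of constructing DFFs [2, Proposition 2.3]. To our knowledge, the set of functions generated by composing the $u^{(k)}$ has not been determined.

### 2.2 Other bounds and related results

Let $Z(I)$ be the value of the linear relaxation of Gilmore and Gomory [11]. We use the cutting stock version, whose columns are all multisets of volumes of $I$ that fit in a bin, with no limit on repetitions.

The dual program assigns non-negative prices to the volumes so that every column has total price at most $1$. Hence $S(f(I))\le Z(I)$ for every DFF $f$. If $tI$ consists of $t$ copies of $I$, then $Z(I)=\lim_{t\to\infty}OPT(tI)/t$. Karmarkar and Karp [12] proved that
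$$OPT(I)\le Z(I)+O\big(\log^2(1+OPT(I))\big). \tag{2}$$
Any fixed asymptotic ratio below $1$ can already be reached in linear time, by the grouping method of Fernandez de la Vega and Lueker [10]. Our question is what the elementary roundings achieve on their own.

The closest completeness result is due to Chvátal [5]: every facet of the integer hull of a rational polytope can be derived by non-negative combinations and rounding. Blair and Jeroslow [3] developed this result in terms of functions built from sums, multiples, and roundings. These derivations may add previously obtained inequalities. A composition cannot, because it keeps only the latest one. The iterated cuts of Aliev and Letchford [1] are different objects. They come from integer multiples of one multiplier vector and have Chvátal rank at most one.

## 3 New Lower Bounds from Chains of Roundings

**Definition 1 (Chain)** *A* chain *of length $r\ge0$ is a composition $h=u^{(k_r)}\circ\dots\circ u^{(k_1)}$. The integers $k_t$ are its* indices. *The chain is* regular *at $x$ if, when it is applied to $x$, the input $x'$ of each function $u^{(k_t)}$ satisfies $(k_t+1)x'\notin\mathbb Z$. An* extended chain *may also contain any number of functions $U^{(\epsilon)}$, which do not count towards its length.*

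The new bounds are
$$LB^{(r)}_{CH}(I)=\max\{L_1(h(I)) : h\text{ is an extended chain of length at most } r\}.$$
Clearly $LB^{(1)}_{CH}\ge L^{*(p)}_{FS}$ for every $p$. Our positive results use only chains, while our negative results hold for extended chains.

Functions act on vectors coordinate by coordinate. We write $\{t\}$ for the fractional part of $t$, $\|t\|$ for the distance from $t$ to $\mathbb Z$, $|x|$ for the maximum norm, and $e_i$ for the unit vectors.

By (1), it is enough to follow the volumes below $1/2$. Let
$$\Delta=\{x\in\mathbb R^m:0<x_1<\dots<x_m<1/2\}.$$
A *pattern* is a non-zero vector $a\in\mathbb Z^m$. It stands for $a_i$ items of volume $x_i$ when $a_i>0$, and for $|a_i|$ items of volume $1-x_i$ when $a_i<0$. Its *load*
$$\ell_a(x)=\sum_{a_i>0}a_ix_i+\sum_{a_i<0}|a_i|(1-x_i)$$
equals $a\cdot x$ plus an integer constant. If $\ell_a(x)\le1$, then $\ell_a(g(x))\le1$ for every maximal DFF $g$.

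The idea of the proof is that these inequalities are the only obstacles to moving $x$. When $(k+1)x$ has no integer coordinate,
$$u^{(k)}(x)=x+\frac{x-\{(k+1)x\}}{k}. \tag{3}$$
A rounding with a large index is thus a short step, whose direction we choose through $\{(k+1)x\}$. Integer relations among the volumes restrict this choice. Sub-section 3.1 finds the possible displacements in a limit model, and Sub-section 3.2 realizes them by chains.

We use three classical facts (see [4, 16]).

- **F1 (duality).** The map $\Lambda\mapsto\Lambda^*=\{\theta\in\mathbb R^m: a\cdot\theta\in\mathbb Z\ \forall a\in\Lambda\}$ is a bijection from the subgroups of $\mathbb Z^m$ to the closed subgroups of $\mathbb R^m$ containing $\mathbb Z^m$. Its inverse sends $G$ to $\{a\in\mathbb Z^m:a\cdot\theta\in\mathbb Z\ \forall\theta\in G\}$.
- **F2 (Dirichlet).** For finitely many reals $t_j$, there is a sequence of integers $\lambda\to\infty$ along which all $\|\lambda t_j\|$ tend to $0$.
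- **F3 (Weyl).** Probability measures on $\mathbb R^m/\mathbb Z^m$ converge weakly to $\mu$ if their Fourier coefficients converge to those of $\mu$.

### 3.1 Roundings with large indices

Fix a point $z$ in the closure of $\Delta$ with $z_1>0$, and a subgroup $\Lambda\subseteq\mathbb Z^m$. Put $G=\Lambda^*$. For $\theta\in G$ and real $s>0$, the *move* $(\theta,s)$ is the map
$$\omega\longmapsto\omega+\frac{z-\{\theta+s\omega\}}{s},\qquad\omega\in\mathbb R^m. \tag{4}$$
It is *allowed* at $\omega$ if $\theta+s\omega$ has no integer coordinate.

Let $R$ be the set of points reached from $0$ by finitely many allowed moves, and let $\overline R$ be its closure. A *barrier* is a pattern $a\in\Lambda$ with $\ell_a(z)=1$. There are finitely many barriers, because $z\in(0,1)^m$.

**Lemma 2** *Suppose that $z\in G$ and $G\cap\Delta\neq\emptyset$. If $d\in\mathbb R^m$ satisfies $a\cdot d<0$ for every barrier $a$, then $d\in\overline R$.*

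**Proof.** A move allowed at $\omega$ is allowed and continuous near $\omega$. Hence allowed moves map $\overline R$ into $\overline R$. Dividing all parameters $s$ of a sequence of moves by $t>0$ multiplies the points reached by $t$. Hence $\overline R$ is a cone.

*Step 1: $\overline R$ is convex.* Let $\omega\in\overline R$ and $\omega'\in R$. Let the moves $(\theta_i,s_i)$ lead through the points $0=\omega'_0,\dots,\omega'_r=\omega'$. By F2, we may let $\lambda\to\infty$ so that every $\lambda s_i\omega$ tends to $0$ modulo $\mathbb Z^m$.

Apply the moves $(\theta_i,\lambda s_i)$ starting from $\omega$. Suppose that the current point is $\omega+(\omega'_{i-1}+o(1))/\lambda$. Then the argument of the fractional part in (4) is $\theta_i+s_i\omega'_{i-1}+o(1)$ modulo $\mathbb Z^m$. The move is therefore allowed for large $\lambda$, and it leads to $\omega+(\omega'_i+o(1))/\lambda$. By induction,
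$$\omega+(\omega'+o(1))/\lambda\in\overline R\qquad\text{along a sequence }\lambda\to\infty. \tag{5}$$

We integrate (5) as in Nagumo's invariance theorem [15]. Given $\eta>0$, let $t$ be the largest number in $[0,1]$ such that $\operatorname{dist}(\omega+t\omega',\overline R)\le\eta t$. If $t<1$, apply (5) at a point of $\overline R$ nearest to $\omega+t\omega'$. Then $t+1/\lambda$ has the same property for some large $\lambda$, a contradiction. So $t=1$ for every $\eta$, and $\omega+\omega'\in\overline R$. Taking limits in $\omega'$ shows that the cone $\overline R$ is closed under addition.

*Step 2: $\overline R$ has an interior point.* Otherwise $c\cdot\omega=0$ on $R$ for some $c\ne0$. Take $\hat z\in G\cap\Delta$. The move $(-\hat z,1)$ sends $0$ to the point $w$ with $w_i=z_i+\hat z_i-1$. These coordinates are negative and distinct.

Applying the moves $(0,s)$ to $w$ gives $c\cdot\{sw\}=c\cdot z$ for all $s>0$ outside a discrete set. Among the indices with $c_i\neq0$, choose the one with the largest $|w_i|$. At $s=1/|w_i|$, the term $c_i\{sw_i\}$ jumps, while all other terms of $c\cdot\{sw\}$ are continuous. This is a contradiction.

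*Step 3: only barriers bound $\overline R$.* Suppose that $d\notin\overline R$. Choose $\omega_0$ in the interior of $\overline R$. Choose $\omega_1\notin\overline R$ so close to $d$ that $a\cdot\omega_1<0$ for every barrier. By avoiding a null set of pairs $(\omega_0,\omega_1)$, we may assume that
$$(a\cdot\omega_0)(a'\cdot\omega_1)\ne(a\cdot\omega_1)(a'\cdot\omega_0)$$
for all linearly independent $a,a'\in\mathbb Z^m$. Then no point of the segment $[\omega_0,\omega_1]$ is orthogonal to two independent integer vectors.

Let $\omega$ be the point where this segment leaves $\overline R$. The group of vectors in $\Lambda$ orthogonal to $\omega$ has rank at most one, so it equals $\mathbb Za$ for some $a$, possibly zero. By convexity, there is $c\ne0$ with $c\cdot\omega=0$ and $c\cdot\omega'\le0$ for all $\omega'\in\overline R$. We have $c\cdot\omega_0<0$, and therefore $c\cdot\omega_1>0$.

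Let $H$ be the closure of $\{\theta+s\omega:\theta\in G,\ s>0\}$. It is a group by F2, so F1 gives $H=\{\xi:a\cdot\xi\in\mathbb Z\}$. Every $\xi\in H\cap(0,1)^m$ is a limit of vectors $\{\theta+s\omega\}$ belonging to moves allowed at $\omega$. These moves lead to points of $\overline R$, so
$$c\cdot(z-\xi)\le0\qquad\text{for all }\xi\in H\cap(0,1)^m. \tag{6}$$

Since $z\in H\cap(0,1)^m$, we may take $\xi=z\pm v$ in (6) for every small $v$ orthogonal to $a$. It follows that $a\ne0$ and that $c$ is a multiple of $a$. After changing the sign of $a$ and rescaling $c$ if necessary, $c=a$.

The function $\ell_a$ maps $(0,1)^m$ onto the interval $(0,\sum_i|a_i|)$, and $\ell_a(z)$ is an integer in this interval. If $\ell_a(z)\ge2$, some $\xi\in(0,1)^m$ has $\ell_a(\xi)=\ell_a(z)-1$. Then $\xi\in H$ and $a\cdot(z-\xi)=1$, which contradicts (6). Hence $\ell_a(z)=1$, and $a$ is a barrier. This contradicts $a\cdot\omega_1>0$. ■

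### 3.2 Moving towards a target

A *target* is a point $y\in\Delta$ such that $1,y_1,\dots,y_m$ are linearly independent over $\mathbb Q$. No pattern has load exactly $1$ at a target. Given $y$, let $\mathcal A$ be the finite set of patterns with $1<\ell_a(y)\le2$. We measure progress towards $y$ by
$$\phi(x)=\min_{a\in\mathcal A}\frac{\ell_a(x)-1}{\ell_a(y)-1},\qquad x\in\mathbb R^m .$$
This function is Lipschitz continuous and has the following properties.

**P1.** *If $\phi(x)>0$, then $x\in\Delta$, $x_1>1/\lceil1/y_1\rceil$, and $\ell_a(x)>1$ whenever $\ell_a(y)>1$.*

The first two claims hold because $\mathcal A$ contains $\lceil1/y_1\rceil e_1$, $e_{i+1}-e_i$, and $-2e_m$. For the third, delete items from $a$ until its load at $y$ lies in $(1,2]$.

**P2.** *For $t\le1$, we have $\phi(x+t(y-x))=\phi(x)+t(1-\phi(x))$.*

Indeed, each function in the minimum is affine and equals $1$ at $y$.

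**P3.** *If $0<\tau<1$ and $\phi(x)>1-\tau$, then $|x-y|<\tau/2$.*

By P2, $\phi$ is positive at $y+(x-y)/\tau$. This point and $y$ both lie in $\Delta$, so their distance is less than $1/2$.

The next lemma shows that a bounded number of roundings multiplies $\phi$ by a fixed factor, however small $\phi$ is.

**Lemma 3** *For every target $y$ and every $\tau\in(0,1)$, there is an integer $N$ with the following property. If $0<\phi(x)\le1-\tau$, there is a chain $h$, regular at every $x_i$, with length at most $N$ and indices at most $N/\phi(x)$, such that*
$$\phi(h(x))\ge(1+1/N)\,\phi(x).$$

**Proof.** Suppose that, for every integer $\nu$, the claim with $N=\nu$ fails at a point $x^\nu$. Put $\phi_\nu=\phi(x^\nu)$. By a diagonal argument, restrict $\nu$ to an infinite set along which $x^\nu\to z$ and $\|a\cdot x^\nu\|/\phi_\nu$ converges in $[0,\infty]$ for every $a\in\mathbb Z^m$. By P1, $z$ lies in the closure of $\Delta$ and $z_1>0$.

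Let $\Lambda$ be the group of vectors $a$ for which this limit is $0$, and put $G=\Lambda^*$. Fix a finite generating set of $\Lambda$. Let $\rho_\nu$ be the largest of $1/\nu$ and the numbers $\|a\cdot x^\nu\|/\phi_\nu$ for the generators $a$. Then $\rho_\nu\to0$. We work at the scale
$$\delta_\nu=\phi_\nu\sqrt{\rho_\nu}\ \ge\ \phi_\nu/\sqrt\nu .$$

*Step 1: Lemma 2 applies to $d=y-z$.* For $a\in\Lambda$ we have $\|a\cdot x^\nu\|\to0$. Hence $a\cdot z\in\mathbb Z$ and $a\cdot(x^\nu-z)=o(\phi_\nu)$. Thus $z\in G$, and $x^\nu$ is at distance $o(\phi_\nu)$ from the affine space
$$E=\{x:a\cdot x=a\cdot z\ \ \forall a\in\Lambda\}\subseteq G.$$
Since $\phi$ is Lipschitz, $E$ contains a point $\hat z$ with $\phi(\hat z)>0$. By P1, $\hat z\in G\cap\Delta$.

If $a$ is a barrier, then $\ell_a(\hat z)=\ell_a(z)=1$. By P1 and the definition of a target, $\ell_a(y)<1$. This says that $a\cdot(y-z)<0$.

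Given $\eta>0$, Lemma 2 now provides allowed moves $(\theta_i,s_i)$ leading through points $0=\omega_0,\dots,\omega_r$ with $|\omega_r-(y-z)|\le\eta$. We fix such moves, with $\eta$ so small that its product with the Lipschitz constant of $\phi$ is at most $\tau/4$.

*Step 2: choice of the indices.* We claim that, for all $\theta\in G$ and $s>0$, there are integers $j_\nu$ with
$$j_\nu\delta_\nu\to s,\qquad j_\nu x^\nu\to\theta\pmod{\mathbb Z^m}. \tag{7}$$
Let $J_\nu$ consist of $M_\nu=\lceil\rho_\nu^{-1/4}/\phi_\nu\rceil$ consecutive integers, starting at $\lceil s/\delta_\nu\rceil$. Then $M_\nu\delta_\nu\to0$ and $M_\nu\phi_\nu\to\infty$. Consider the distribution of $jx^\nu$ modulo $\mathbb Z^m$, with $j$ uniform in $J_\nu$, and its Fourier coefficient at $a\in\mathbb Z^m$.

- If $a\in\Lambda$, then $j\|a\cdot x^\nu\|=O(\sqrt{\rho_\nu})$ on $J_\nu$. The coefficient tends to $1$.
- If $a\notin\Lambda$, summing the geometric series bounds its modulus by $1/(2M_\nu\|a\cdot x^\nu\|)$. The coefficient tends to $0$.

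By F1 and F3, the distributions converge to the Haar measure of $G/\mathbb Z^m$. Its support contains $\theta$, which proves (7).

*Step 3: the chain follows the moves.* For each $i$, let $k_i+1$ be the integer $j_\nu$ given by (7) for $(\theta_i,s_i)$. Apply $u^{(k_1)},\dots,u^{(k_r)}$ to $x^\nu$ in this order.

Suppose that the current point is $x'=x^\nu+\delta_\nu(\omega_{i-1}+o(1))$. Then $x'\to z$, and $(k_i+1)x'$ tends to $\theta_i+s_i\omega_{i-1}$ modulo $\mathbb Z^m$. This vector has no integer coordinate, so the step is regular for large $\nu$. By (3) and (4), the next point is $x^\nu+\delta_\nu(\omega_i+o(1))$.

The resulting chain $h$ therefore sends $x^\nu$ to within $(\eta+o(1))\delta_\nu$ of $x^\nu+\delta_\nu(y-x^\nu)$. By P2, for large $\nu$,
$$\phi(h(x^\nu))\ \ge\ \phi_\nu+\frac{\tau}{2}\,\delta_\nu\ \ge\ \Big(1+\frac{\tau}{2\sqrt\nu}\Big)\phi_\nu\ \ge\ \Big(1+\frac1\nu\Big)\phi_\nu .$$
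The length $r$ does not depend on $\nu$, and the indices are $O(1/\delta_\nu)=O(\sqrt\nu/\phi_\nu)$. For large $\nu$, this contradicts the choice of $x^\nu$. ■

### 3.3 Completeness of chains

**Theorem 4** *Let $g$ be a maximal DFF and let $X\subset[0,1]$ be a finite set on which $g$ takes rational values. Then some chain agrees with $g$ on $X$. It can be chosen regular at every point of $X\setminus\{0,\frac12,1\}$.*

**Proof.** Chains and $g$ satisfy (1), and a chain is regular at a volume exactly when it is regular at the complementary volume. We may therefore assume that $X$ consists of the coordinates of a point $x\in\Delta$. If no coordinate remains, the empty chain suffices.

Let $q$ be a common denominator of the values $g(x_i)$, and put $\tau=1/(q(q+1))$. Let $F$ be the finite set of patterns with $\ell_a(x)\le1$. The point $g(x)$ satisfies the system
$$\ell_a(y)\le1\qquad(a\in F). \tag{8}$$

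The point $(x_1^2,\dots,x_m^2)$ satisfies all these inequalities strictly. Indeed, a pattern in $F$ contains at most one item larger than $1/2$, so there are two cases.

1. If $a\ge0$, then $\sum a_ix_i^2<\sum a_ix_i\le1$.
2. If $a_j=-1$, then $\sum_{i\ne j}a_ix_i\le x_j$. Every $x_i$ with $a_i>0$ is smaller than $x_j$, so $\sum_{i\neq j}a_ix_i^2<x_j^2$.

The strict solutions of (8) thus form an open set whose closure contains $g(x)$. They lie in $\Delta$, because $F$ contains $-e_1$, $e_i-e_{i+1}$, and $2e_m$. Choose a target $y$ among them with $|y-g(x)|<\tau/2$. Then $\mathcal A\cap F=\emptyset$, so $\phi(x)>0$.

Apply Lemma 3 repeatedly until $\phi$ exceeds $1-\tau$. By P1 and P3, we obtain a regular chain $h$ with $h(x)\in\Delta$ and $|h(x)-g(x)|<\tau$.

Write $g(x_i)=j/q$, where $0\le j\le q/2$. The number $(q+1)h(x_i)$ is positive and differs from $j+j/q$ by less than $1/q$. Hence it lies strictly between $j$ and $j+1$. The chain $u^{(q)}\circ h$ is therefore regular at $x_i$ and maps it to $j/q$. ■

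Conversely, every chain of positive length is a maximal DFF with rational values. So the hypotheses of Theorem 4 cannot be weakened for such chains.

To pass from functions to bounds, we use a standard construction (see [7]).

**Lemma 5** *Let $x\in(0,1]^m$ and $\pi\in\mathbb Q_+^m$. Suppose that $x\cdot t\le1$ implies $\pi\cdot t\le1$ for all $t\in\mathbb Z_+^m$. Then there is a maximal DFF $g$ with rational values such that $g(x_i)\ge\pi_i$ for all $i$.*

**Proof.** Put $f(s)=\max\{\pi\cdot t:t\in\mathbb Z_+^m,\ x\cdot t\le s\}$. This function is non-decreasing and superadditive, with $f(0)=0$ and $f(1)\le1$. Define $g(s)=f(s)$ for $s<1/2$, $g(1/2)=1/2$, and $g(s)=1-f(1-s)$ for $s>1/2$. Then $g\ge f$, and $g$ satisfies (1).

Consider a list of positive volumes with sum at most $1$. If all are below $1/2$, their $g$-values sum to at most $f(1)\le1$. If the list is $(1/2,1/2)$, they sum to $1$. Otherwise exactly one volume $s$ is at least $1/2$, and the values sum to at most $g(s)+f(1-s)\le1$. ■

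**Theorem 6** *For every instance $I$ there is a chain $h$ with $S(h(I))=Z(I)$. Hence $LB^{(r)}_{CH}(I)=\lceil Z(I)\rceil$ for all sufficiently large $r$, depending on $I$.*

**Proof.** Apply Lemma 5 to a rational optimal dual solution, and then apply Theorem 4 to the volumes of $I$. This gives a chain with $S(h(I))\ge Z(I)$. The reverse inequality holds for every DFF. ■

Regularity allows us to replace $u^{(k)}$ by ordinary rounding down. This strengthens Chvátal's theorem in the case of one knapsack constraint.

**Theorem 7** *Let $w_1,\dots,w_m\le V$ be positive integers, and let $P$ be the convex hull of $\{t\in\mathbb Z^m_+:w\cdot t\le V\}$. Up to a positive factor, every facet inequality of $P$ other than $t_i\ge0$ is obtained from $w\cdot t\le V$ by finitely many operations*
$$(w,V)\longmapsto(\lfloor\lambda w\rfloor,\lfloor\lambda V\rfloor),\qquad\lambda>0,$$
*each applied to the result of the preceding one.*

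**Proof.** Such a facet has the form $\pi\cdot t\le1$ with $\pi\in\mathbb Q_+^m$. First take $\lambda=2+1/V$. The result is $w'\cdot t\le2V+1$ with $w'\ge2w$, and it has the same non-negative integer solutions. The volumes $x_i=w'_i/(2V+1)$ lie in $(0,1]$ and differ from $1/2$.

Lemma 5 gives a valid inequality $g(x)\cdot t\le1$ with $g(x)\ge\pi$. For each $i$, the facet contains a point with $t_i>0$. Hence $g(x)=\pi$.

Take the chain of Theorem 4. Suppose that the current inequality is $w\cdot t\le V$ and that the next function $u^{(k)}$ acts on $x'=w/V$. Each coordinate satisfies $(k+1)x'_i\notin\mathbb Z$ or $x_i'=1$. For small $\eta>0$, the choice $\lambda=(k+1-\eta)/V$ therefore gives $\lfloor\lambda V\rfloor=k$ and $\lfloor\lambda w_i\rfloor=k\,u^{(k)}(x'_i)$. So the operations reproduce the chain. ■

## 4 Asymptotic Worst-Case Analysis of the New Lower Bounds

We now study how the strength of a chain depends on its length.

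**Definition 8 (Asymptotic worst-case)** *For a lower bound $L$, put*
$$r_\infty(L)=\lim_{s\to\infty}\ \inf\left\{\frac{L(I)}{OPT(I)}:OPT(I)\ge s\right\}.$$

### 4.1 Chains of logarithmic length

**Theorem 9**

*(a) For every positive integer $q$ there is a constant $c$ with the following property. For every $V\ge2$ and every maximal DFF $g$ whose values are multiples of $1/q$, some chain of length at most $c\log V$, with indices at most $cV$, agrees with $g$ on $\{0,1/V,\dots,1\}$.*

*(b) For every $\gamma\in(0,1)$ there is a constant $c$ with the following property. For every instance $I$ of capacity $V$, some chain $h$ of length at most $c\log V$, with indices at most $cV$, satisfies $S(h(I))\ge(1-\gamma)Z(I)$.*

**Proof.** (a) For $1\le j\le q$, let $t_j$ be the smallest multiple of $1/V$ with $g(t_j)\ge j/q$. A chain that agrees with $g$ at these points is at least $g$ on the whole grid, by monotonicity. By (1), it then equals $g$ on the grid. It thus suffices to apply Theorem 4 to $X=\{t_1,\dots,t_q\}$. The corresponding point $x\in\Delta$ has dimension $m\le q$.

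If $s\le1/(q+1)$, then $g(s)\le1/(q+1)$, so $g(s)=0$. Hence $t_j>1/(q+1)$. Moreover, $g(t_j-1/V)<1$, so (1) gives $g(1-t_j+1/V)>0$. Hence $1-t_j+1/V>1/(q+1)$. If $t_j<1$, then $1-t_j\ge1/V$, and it follows that $1-t_j>1/(2q+2)$.

All coordinates of $x$ therefore exceed $1/(2q+2)$, and every pattern in $F$ has at most $2q+2$ items. For fixed $q$, only finitely many triples $(m,F,g(x))$ occur in the proof of Theorem 4. Choose one target for each triple. Let $N$ be the largest of the resulting constants of Lemma 3. It depends only on $q$.

For $a\in\mathcal A$ we have $\ell_a(x)\ge1+1/V$, so initially $\phi(x)\ge1/V$. Lemma 3 is therefore applied at most $1+\log V/\log(1+1/N)$ times. Each application uses at most $N$ roundings, with indices at most $NV$. One rounding of index $q$ follows.

(b) We separate the small items as in [10]. Let $J$ consist of the items larger than $\gamma$. Adding the other items greedily to an optimal packing of $J$ gives
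$$OPT(I)\le\max\{OPT(J),\ S(I)/(1-\gamma)+1\}.$$
Applying this to $tI$ and letting $t\to\infty$, we obtain $Z(I)\le\max\{Z(J),\,S(I)/(1-\gamma)\}$.

If $S(I)\ge(1-\gamma)Z(I)$, take the empty chain. Otherwise $Z(I)=Z(J)$. By Lemma 5, there is a maximal DFF $g$ with $S(g(J))=Z(J)$. Put $k=\lceil\gamma^{-2}\rceil$ and $g'=u^{(k)}\circ g$. Then $g'\ge g-1/k$. Since $J$ has at most $Z(J)/\gamma$ items,
$$S(g'(I))\ge S(g'(J))\ge Z(J)-\frac{Z(J)}{k\gamma}\ge(1-\gamma)Z(I).$$
Now apply (a) to $g'$ with $q=k(k+1)$. ■

By (2), the bound $LB^{(r)}_{CH}$ with $r=\lceil c\log V\rceil$ has asymptotic worst-case at least $1-\gamma$ on instances with integer data. The constant $c$ depends neither on the number of items nor on the number of distinct volumes.

### 4.2 Shorter chains

The instances in Theorems 11 and 12 have all volumes in $[0,1/2]$. All our functions are non-decreasing and preserve this interval, and $U^{(\epsilon)}(x)\le x$ on it. Deleting the functions $U^{(\epsilon)}$ from an extended chain therefore cannot lower the bound, and we need only consider chains.

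As in lower bounds for the Chvátal rank [6], we limit the progress that a single step can make.

**Lemma 10** *Let $0\le B<1/3<A\le1/2$, and put $\alpha=A-1/3$.*

*(a) If $2u^{(k)}(A)+u^{(k)}(B)>1$, then $k+1\ge1/(3\alpha)$ and $u^{(k)}(A)-1/3\le4\alpha$.*

*(b) Let $(A_t,B_t)$, $0\le t\le r$, be the successive images of $(A,B)$ under a chain. Suppose that $B_t<1/3$ whenever $A_t+2B_t>1$. Then $2A_r+B_r\le1+2\cdot4^r\alpha$.*

**Proof.** (a) Put $K=k+1$. We always have $u^{(k)}(x)\le\lfloor Kx\rfloor/k$. Suppose that $K\alpha<1/3$.

1. If $3$ does not divide $K$, then $\lfloor KB\rfloor\le\lfloor KA\rfloor=\lfloor K/3\rfloor\le k/3$.
2. If $K=3j$, then $\lfloor KA\rfloor=j$ and $\lfloor KB\rfloor\le j-1$.

In both cases $2\lfloor KA\rfloor+\lfloor KB\rfloor\le k$, which contradicts the hypothesis. Hence $K\ge1/(3\alpha)$, and
$$u^{(k)}(A)\le A+A/k\le A+1/K\le A+3\alpha.$$

(b) We may assume that $2A_r+B_r>1$. By dual feasibility, $2A_t+B_t>1$ for every $t$. If $A_t+2B_t\le1$, then
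$$3B_t=2(A_t+2B_t)-(2A_t+B_t)<1.$$
Together with the hypothesis, this gives $B_t<1/3<A_t\le1/2$ for every $t$. By (a), $A_r-1/3\le4^r\alpha$, and the claim follows. ■

**Theorem 11** *Let $V\ge9$ be a multiple of $3$. There are instances $I$ of capacity $V$, with arbitrarily large optimum, such that every extended chain $h$ of length $r$ satisfies*
$$S(h(I))\le\frac45\Big(1+\frac{2\cdot4^r}{V}\Big)Z(I).$$

**Proof.** Take $2b$ items of volume $A=1/3+1/V$ and $b$ items of volume $B=1/3-1/V$. The loads $3A$, $2A+B$, $A+3B$, and $5B$ all exceed $1$. Hence the prices $1/2$ for $A$ and $1/4$ for $B$ are dual feasible, and $Z(I)\ge5b/4$.

The inequality $A+2B\le1$ holds initially and is preserved by every DFF. So Lemma 10(b) applies, and it gives $S(h(I))\le b(1+2\cdot4^r/V)$. ■

Reaching the ratio $4/5+\gamma$ thus requires $r\ge\frac12\log_2(5\gamma V/8)$. The length in Theorem 9(b) is therefore optimal up to a constant factor whenever $\gamma<1/5$.

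For fixed length, even the ratio $3/4$ cannot be improved.

**Theorem 12** *For every fixed $r\ge1$, $r_\infty\big(LB^{(r)}_{CH}\big)=3/4$.*

**Proof.** The ratio is at least $3/4$, because $LB^{(r)}_{CH}\ge L^{*(2)}_{FS}$.

For the converse, fix $\eta\in(0,1/6)$ and put
$$W_0=\{(A,B):1/4<B<1/3<A<1/3+\eta\}.$$
Choose an irrational $B^*$ such that the point $x^*=(1-2B^*,B^*)$ lies in $W_0$.

We claim that every neighbourhood $W\subseteq W_0$ of $x^*$ contains a neighbourhood $W'$ of $x^*$ with the following property: if $(A,B)\in W'$ and $u^{(k)}(A)+2u^{(k)}(B)>1$, then $(u^{(k)}(A),u^{(k)}(B))\in W$.

With $K=k+1$, this inequality implies $\lfloor KA\rfloor+2\lfloor KB\rfloor\ge K$, and hence
$$2\{KB\}\le K(A+2B-1).$$
For each fixed $K$, this fails near $x^*$, because $KB^*\notin\mathbb Z$. By shrinking $W'$, we can thus exclude all indices below any given threshold. Each remaining rounding moves a volume by at most $1/k$, which proves the claim.

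Applying the claim $r$ times gives neighbourhoods $W_0\supseteq W_1\supseteq\dots\supseteq W_r$. Choose a rational point $(A,B)\in W_r$ with $A+2B>1$. Let $I$ have $2b$ items of volume $A$ and $b$ items of volume $B$. A bin holds at most three items, and at most two if one of them has volume $A$. The prices $1/2$ and $1/3$ then give $OPT(I)\ge4b/3$.

Consider a chain of length at most $r$. If $A_t+2B_t>1$, the same inequality holds at all earlier steps, so $(A_t,B_t)\in W_{r-t}$ and $B_t<1/3$. By Lemma 10(b),
$$LB^{(r)}_{CH}(I)\le\lceil b(1+2\cdot4^r\eta)\rceil .$$
Let $b\to\infty$ and then $\eta\to0$. ■

## 5 A Numerical Example

Let $V=30$, with $40$ items of volume $A=11/30$ and $20$ items of volume $B=9/30$. They fit in $25$ bins: ten of type $(A,B,B)$ and fifteen of type $(A,A)$.

After one rounding, the load of the triple $(A,A,B)$ is at most $1$ if $k\le9$. If $k\ge10$, it is at most $\lfloor31(k+1)/30\rfloor/k\le11/10$. Hence $L^{*(p)}_{FS}\le22$ for every $p$. Table 1 shows a chain of length three that proves the packing optimal.

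| Function applied | Image of $A$ | Image of $B$ | $L_1$ |
|---|---|---|---|
| none | 11/30 | 9/30 | 21 |
| $u^{(10)}$ | 4/10 | 3/10 | 22 |
| then $u^{(7)}$ | 3/7 | 2/7 | 23 |
| then $u^{(4)}$ | 2/4 | 1/4 | 25 |

Table 1: Volumes and lower bounds along a chain

At each step the triple $(A,B,B)$ stays feasible, while the excess of $(A,A,B)$ over the capacity grows: $1/30$, $1/10$, $1/7$, $1/4$. Lemma 3 establishes this kind of growth in general.

## 6 Conclusions

On finite sets of volumes, the roundings $u^{(k)}$ generate by composition all maximal dual feasible functions with rational values. In particular, they attain the Gilmore–Gomory cutting stock bound. This strength does not appear in the worst case at any fixed length, where the asymptotic ratio stays at $3/4$. For integer data and any fixed ratio strictly between $4/5$ and $1$, the worst-case length required is $\Theta(\log V)$.

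Lemma 3 is proved by compactness, so the constants in Theorem 9 are not explicit. A given chain is cheap to evaluate, but we have not shown that a good one can be found quickly, and we report no computational tests. It remains open whether a simple rule for choosing the next index yields a competitive fast lower bound.

## References

[1] I. Aliev, A. N. Letchford, Iterated Chvátal–Gomory cuts and the geometry of numbers, SIAM Journal on Optimization 24 (2014) 1294–1312.

[2] C. Alves, F. Clautiaux, J. Valério de Carvalho, J. Rietz, Dual-Feasible Functions for Integer Programming and Combinatorial Optimization, Springer, 2016.

[3] C. E. Blair, R. G. Jeroslow, The value function of an integer program, Mathematical Programming 23 (1982) 237–273.

[4] J. W. S. Cassels, An Introduction to Diophantine Approximation, Cambridge University Press, 1957.

[5] V. Chvátal, Edmonds polytopes and a hierarchy of combinatorial problems, Discrete Mathematics 4 (1973) 305–337.

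[6] V. Chvátal, W. Cook, M. Hartmann, On cutting-plane proofs in combinatorial optimization, Linear Algebra and its Applications 114/115 (1989) 455–499.

[7] F. Clautiaux, C. Alves, J. Valério de Carvalho, A survey of dual-feasible and superadditive functions, Annals of Operations Research 179 (2010) 317–342.

[8] T. G. Crainic, G. Perboli, M. Pezzuto, R. Tadei, New bin packing fast lower bounds, Computers and Operations Research 34 (2007) 3439–3457.

[9] S. P. Fekete, J. Schepers, New classes of fast lower bounds for bin packing problems, Mathematical Programming 91 (2001) 11–31.

[10] W. Fernandez de la Vega, G. S. Lueker, Bin packing can be solved within $1+\varepsilon$ in linear time, Combinatorica 1 (1981) 349–355.

[11] P. C. Gilmore, R. E. Gomory, A linear programming approach to the cutting-stock problem, Operations Research 9 (1961) 849–859.

[12] N. Karmarkar, R. M. Karp, An efficient approximation scheme for the one-dimensional bin-packing problem, in: Proceedings of the 23rd Symposium on Foundations of Computer Science, 1982, 312–320.

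[13] M. Köppe, J. Wang, Structure and interpretation of dual-feasible functions, arXiv:1706.04282 (2017).

[14] S. Martello, P. Toth, Lower bounds and reduction procedures for the bin packing problem, Discrete Applied Mathematics 28 (1990) 59–70.

[15] M. Nagumo, Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen, Proceedings of the Physico-Mathematical Society of Japan 24 (1942) 551–559.

[16] W. Rudin, Fourier Analysis on Groups, Interscience, New York, 1962.
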